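# A Short Proof of Asymptotic Entanglement in Affine Hierarchical Dynamical Systems Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models for dynamical systems reconstruction (DSR) describe a family of systems by weights that are affine in a latent feature. The main theorem of Trede, Doll, Weber and Durstewitz states that a generic model of this kind cannot have a fixed point of size $\Theta(p^m)$ and a Jacobian of size $\Theta(p^n)$, with $m\ne n$, as the control parameter $p$ grows. Taken literally, this statement is false. Here we make its hypotheses explicit and prove it by dividing the fixed point equation by the feature. One short argument covers recurrent networks and Neural ODEs, with tanh, sigmoid, ReLU, GELU, ELU and many other activations. It needs no implicit differentiation, inverse-Jacobian estimate or integration. Under the working assumptions of the original proof, it also covers every bounded activation. Finally, we show that removing any one of our hypotheses on the exponents, activation or feature admits counterexamples on an open set of weights.

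## 1 Introduction

A model of a parameterized dynamical system (DS) should predict both where its fixed points (FPs) move and how the dynamics near them change. These two quantities often grow at different rates. Trede et al. [1, Theorem 1] argue that a network controlled affinely by a single feature cannot follow both rates. They call this *asymptotic entanglement*, and it motivates their method of feature splitting for out-of-domain (OOD) generalization.

The only proof we know of is the original one. It first asserts that matching the Jacobian forces the feature $l$ to satisfy $|l|=\Theta(p^n)$. For bounded activations, it then differentiates the FP equation, asserts an $O(1/|l|)$ bound on the inverse Jacobian, and integrates to get a logarithmic bound on the FP. ReLU-like activations are handled by a separate asymptotic linearization. Along the way, the proof uses $|l|\to\infty$ and $m\ne0$, neither of which appears in the statement. Its bounds on the FP can also fail for recurrent neural networks (RNNs), where a saturated or inactive unit may grow linearly in $l$.

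We replace these steps with one observation. The FP and the Jacobian both grow at most like $|l|$, so if their exponents differ, one of them is $o(|l|)$. Dividing the FP equation by $l$ shows that this quantity cannot grow at all.

Since the printed statement is false, it cannot be proved as it stands. We establish the following:

1. Entanglement holds for all $n>0$ and $m\notin\{0,n\}$, for both architectures and every activation named in [1], with no assumption on the feature map (Theorem 1).
2. If $|l|=\Theta(p^n)\to\infty$ is granted and the FP moves continuously, as in the original proof, the same argument covers all bounded and all ReLU-like activations (Corollary 1.2).
3. The restrictions we add to the printed statement cannot be dropped (Proposition 1).

## 2 Related Work

**Learning parameterized DS families.** Generating system-specific weights from low-dimensional features is the basis of several context-based and hierarchical models [2, 3, 4]. The setting and the entanglement statement studied here are due to [1]. Their ReLU calculation already cancels the factor $l$ between weights and biases. We apply this cancellation to the unit outputs instead of the states, which makes it independent of the activation.

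**Equilibria at high gain.** Sending the feature to infinity resembles the classical high-gain limit of Hopfield networks [5]. The closest work in method is that of Vidyasagar [6], who locates high-gain equilibria for all inputs outside a set of measure zero. Nonvanishing principal minors are likewise a standard nondegeneracy condition for threshold-linear networks [7]. Our genericity conditions follow these ideas, but we use no result from these papers.

## 3 Background and problem setup

### 3.1 Target families

As in [1], the true system is $\dot x=f_0(x)+p f_1(x)$. It has a FP $x^*(p)$, with Jacobian $J_{\rm true}(p)$ at that point, such that
$$\|x^*(p)\|=\Theta(p^m),\qquad \|J_{\rm true}(p)\|=\Theta(p^n)\qquad(p\to\infty).$$
Both orderings of the exponents occur in the benchmarks of [1]. The Selkov FP $(b,\,b/(a+b^2))$ has $(m,n)=(1,2)$ with $p=b$. The nontrivial Lorenz-63 FPs have $(m,n)=(1,\tfrac12)$ with $p=\rho$.

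### 3.2 Hierarchical DSR with affine feature maps

The model has state $z\in\mathbb R^N$, scalar feature $l=g(p)$, and parameters
$$W(l)=W_c+lW_v,\qquad h(l)=h_c+lh_v.$$
It is either the RNN $z_{t+1}=W(l)\psi(z_t)+h(l)$ or the Neural ODE $\dot z=W(l)\psi(z)+h(l)$, where $\psi$ acts coordinatewise. Set $\delta=1$ for the RNN and $\delta=0$ for the Neural ODE. A FP $z$ and its Jacobian $J$ then satisfy
$$\delta z=W(l)\psi(z)+h(l),\qquad J=W(l)\operatorname{diag}\psi'(z).\tag{1}$$
The model *matches both scaling laws* if
$$\|z\|=\Theta(p^m),\qquad\|J\|=\Theta(p^n).\tag{2}$$

Throughout, $\psi$ is continuous and piecewise $C^1$, with finitely many break points and finite one-sided limits of $\psi'$ at each. At a break point, $\psi'$ denotes either of these limits.

### 3.3 Activations and generic weights

**Definition 1 (Regular activation).** We call $\psi$ *regular* if it has at most countably many critical values and, at each end $t\to\pm\infty$, it either

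- *saturates*: it has a finite limit $\psi(\pm\infty)$, and $\psi'(t)=O(1/|t|)$; or
- *grows at least linearly*: $|t|=O(|\psi(t)|)$.

Examples are tanh, sigmoid, arctan, ReLU, leaky ReLU, ELU, GELU, SiLU and softplus, all of which have bounded derivative. Polynomials and integer powers of ReLU are regular too.

Let $E$ be the countable set consisting of the finite limits $\psi(\pm\infty)$, the critical values, and the values at break points. A regular activation has three properties:

- **(P1)** There is a $C$ such that $|t|\le C|\psi(t)|$ whenever $|\psi(t)|>C$.
- **(P2)** If $\psi(t_k)$ is bounded, so is $(1+|t_k|)\psi'(t_k)$.
- **(P3)** If $\psi(t_k)\to e\in\mathbb R$ and $\psi'(t_k)\to0$, then $e\in E$.

Property (P1) holds because $\psi$ is large only far out on a growing end. For (P2) and (P3), pass to a subsequence on which $t_k$ converges in $[-\infty,\infty]$. Its limit is a finite point or a saturating end, and both claims are immediate in either case.

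The word "generic" is not defined in [1]. We use the following explicit conditions.

**Definition 2 (Generic weights).** The weights are *generic* if:

- **(G1)** every principal minor of $W_v$ is nonzero;
- **(G2)** no coordinate of $u^\infty:=-W_v^{-1}h_v$ equals $\psi(0)$ or an existing limit $\psi(\pm\infty)$;
- **(G3)** for every $e\in E^N$, no coordinate of $W_ve+h_v$ is zero.

Condition (G1) excludes the zero set of a nonzero polynomial. Given $W_v$, the other two exclude countably many hyperplanes of vectors $h_v$. Generic weights therefore have full Lebesgue measure. They form an open dense set when $E$ is finite, as it is in all the examples above. No condition is placed on $W_c$ or $h_c$.

## 4 Structural analysis of affine hierarchical models

### 4.1 Asymptotic entanglement of positional and dynamical scaling

**Theorem 1 (Asymptotic entanglement).** *Let $n>0$ and $m\notin\{0,n\}$. Consider an RNN or Neural ODE with a regular activation and generic weights. If $\psi'$ is unbounded, assume also that $|g(p)|\to\infty$. Then no choice of FPs satisfies Eq. 2, even along a sequence $p\to\infty$.*

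*Proof.* Suppose Eq. 2 holds along a sequence, and put $u=\psi(z)$. If $\psi'$ is bounded, then $\|J\|=O(1+|l|)$, so $n>0$ gives $|l|\to\infty$ in that case as well. Divide Eq. 1 by $l$:
$$\delta z/l=(W_v+W_c/l)\,u+h_v+h_c/l.\tag{3}$$

The outputs $u$ are bounded. Indeed, let $A=\{i:|u_i|>C\}$, so that $\|z_A\|\le C\|u_A\|$ by (P1). The rows of Eq. 3 indexed by $A$ give
$$(W_v)_{AA}\,u_A=O(1)+O(\|u_A\|/|l|).$$
The finitely many matrices $(W_v)_{AA}$ are invertible by (G1), so $u_A=O(1)$.

Eq. 3 and (P2) now give $\delta z=O(|l|)$ and $J=O(|l|)$. Since $m\ne n$, one of these two quantities is $o(|l|)$.

*Case 1: $\delta z=o(|l|)$.* Eq. 3 gives $\psi(z)\to u^\infty$. If $m<0$, then $z\to0$, so $u_i^\infty=\psi(0)$. If $m>0$, then some $z_i\to\pm\infty$ along a subsequence, so $u_i^\infty=\psi(\pm\infty)$. Both contradict (G2).

*Case 2: $\delta=1$ and $J=o(|l|)$.* Since $W_v$ is invertible, $\psi'(z)\to0$. By (P3), $u\to e\in E^N$ along a subsequence, and Eq. 3 gives $z/l\to W_ve+h_v$. By (G3), every $|z_i|$ is then $\Theta(|l|)$. Hence $\psi'(z)=O(1/|l|)$ by (P2), and $J=O(1)$. This contradicts $n>0$. $\square$

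**Corollary 1.1 (Diverging OOD error).** *Under the hypotheses of Theorem 1, every choice of model FPs satisfies*
$$\left|\ln\frac{\|z\|}{\|x^*\|}\right|+\left|\ln\frac{\|J\|}{\|J_{\rm true}\|}\right|\longrightarrow\infty,$$
*where $|\ln0|=\infty$. If $m>0$ and the two state spaces coincide, then for some $c>0$ and all large $p$,*
$$\|z-x^*\|+\|J-J_{\rm true}\|\ge c\,p^{\min(m,n)}.$$

*Proof.* If the first sum were bounded along a sequence, Eq. 2 would hold along it. In particular, for large $p$ one of the two ratios lies outside $[\frac12,2]$. The corresponding error is then at least half the true norm. $\square$

The original proof follows a continuous branch of FPs and works with $|l|=\Theta(p^n)\to\infty$. In that setting, which is part (iii) below, neither regularity nor Case 2 is needed.

**Corollary 1.2 (Activations without regularity).** *Let $\psi$ be any activation, assume (G1) and (G2), and let $m\ne0$. No FP branch $z(p)$ that is continuous for large $p$ satisfies Eq. 2 in any of the following situations:*

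*(i) the model is a Neural ODE and $|g(p)|\to\infty$;*

*(ii) $\psi'$ is bounded, $n>0$ and $m<n$;*

*(iii) $|g(p)|=\Theta(p^n)$ with $n>0$ and $m\ne n$, and $\psi$ satisfies (P1), as every bounded or ReLU-like activation does.*

*Proof.* Assume Eq. 2. In each situation, $|l|\to\infty$ and $\delta z=o(|l|)$. This is trivial in (i), and in (ii) it follows from $\|J\|=O(1+|l|)$. In (iii), the bound $\delta z=O(|l|)$ above used only (P1) and (G1), so either $\delta=0$ or $m<n$.

Thus $\psi(z)\to u^\infty$ by Eq. 3, and $m<0$ is excluded as in Case 1. If $m>0$, some $z_i$ is unbounded, say above. By continuity, $z_i([P,\infty))$ contains a half-line $[t_P,\infty)$ for every large $P$. Hence $\psi(t)\to u_i^\infty$ as $t\to+\infty$, contradicting (G2). $\square$

### 4.2 Necessity of the hypotheses

The statement in [1] allows all real $m\ne n$, all injective feature maps, and all bounded or polynomially bounded activations. The next result shows why it has to be restricted. It plays no role in the proofs above.

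**Proposition 1 (Robust counterexamples).** *In each row below, Eq. 2 holds for a nonempty open set of weights $(W_c,h_c,W_v,h_v)$. For large $p$, the feature map is continuous and strictly monotone, and the FP branch is continuous.*

| | Hypothesis removed | Model and activation | Exponents attained |
|---|---|---|---|
| (a) | $m\ne0$ | either model, ReLU | $m=0$, any $n>0$ |
| (b) | $n>0$ | RNN, regular $\psi$ with bounded $\psi'$ | any $m>0\ge n$ |
| (c) | $m\ne n$ | RNN, ReLU | any $m=n>0$ |
| (d) | diverging feature when $\psi'$ is unbounded | Neural ODE, $\psi(t)=t^3$ | $(m,n)=(1,2)$ |
| (e) | regularity at an unbounded end | RNN, increasing Lipschitz $\psi$ | $(m,n)=(1,\frac12)$ |
| (f) | regularity at a bounded end | RNN, bounded $C^1$ function $\psi$ | any $m,n>0$ |

*Proof sketch (Full proof in Appx. A.)* Rows (a)–(c) use networks with one or two units. In (d), the feature approaches a value at which $W(l)$ is singular. In (e), $\psi$ has one linear end and one square-root end. In (f), $\psi$ has infinitely many steep segments, and two units take turns occupying them.

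An open set of weights meets every dense set and every set of full measure, so no usual reading of "generic" removes these examples. The exponents also come from admissible true systems. The system $\dot x=p(1-x)$ has $(m,n)=(0,1)$. For $m>0$ and any $n$, take
$$\dot x=x^{(m+n-1)/m}\,\bigl(p-x^{1/m}\bigr)\qquad(x\ge1),$$
with both coefficient functions extended smoothly to $\mathbb R$. Its FP is $p^m$, with Jacobian $-p^n/m$. Every row except (c) therefore contradicts the printed statement. Row (c) contradicts the $O(1)$ bound for ReLU networks in the original proof.

**Shrinking fixed points.** For $m<0$ and $N\ge2$, the impossibility claim of [1] holds for every $n$, $g$ and $\psi$. Suppose $z\to0$. Divide Eq. 1 by $\sqrt{1+l^2}$ and pass to a subsequence on which $(1,l)/\sqrt{1+l^2}$ converges. The limit is a nontrivial linear relation between $W_c\psi(0)+h_c$ and $W_v\psi(0)+h_v$. For $N\ge2$, these vectors are independent outside a proper algebraic set of weights.

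## 5 Conclusions

Asymptotic entanglement follows from the FP equation divided by the feature. For standard activations and generic weights, the FP and the Jacobian can both grow as powers of $p$ only if the powers agree. The argument shows where $m\ne n$ is needed, and it covers the exponents of both the Selkov and the Lorenz-63 system. The motivation for feature splitting in [1] thus survives the corrections to the statement.

**Limitations.** Like Theorem 1 of [1], our results concern single-layer models with a scalar feature and are asymptotic. We do not treat the hidden-layer extensions, multi-feature claims or discretization bounds of that paper. Condition (G1) also excludes matrices $W_v$ that are constrained to have low rank.

## A Proof of Proposition 1

All statements below are for sufficiently large $p$.

**(a)** Let $N=1$, $W_v<0<h_v$ and $l=p^n$. Then $z=h(l)/(\delta-W(l))$ tends to $-h_v/W_v>0$. It is therefore a FP of the ReLU model, and $|J|=|W(l)|=\Theta(p^n)$.

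**(b)** Let $N=1$. For $n=0$, use ReLU. Take $W_v\ne0$, and require $h(l_0)>0$ at the solution $l_0$ of $W(l_0)=1$. Define $g$ by $W(g(p))=1-p^{-m}$. Then $z=p^mh(l)=\Theta(p^m)$ is a FP, and $J\to1$.

For $n<0$, put $a=-n/m$. Let $\psi(t)=1-t^{-a}$ for $t\ge1$ and $\psi(t)=0$ otherwise. Take $W_v,h_v>0$ and $l=p^m$. With $z=ly$, Eq. 3 becomes
$$y=(W_v+W_c/l)\bigl(1-(ly)^{-a}\bigr)+h_v+h_c/l.$$
The right side is a contraction of a small closed interval around $W_v+h_v$ into itself. This gives a continuous branch with $z=\Theta(l)$ and $J=aW(l)z^{-a-1}=\Theta(p^n)$.

**(c)** Let $N=2$ and $l=p^m$, with $W_v$ near $-I$ and $h_v$ near $(1,-1)$. Put
$$z_1=\frac{h_1(l)}{1-W_{11}(l)},\qquad z_2=W_{21}(l)z_1+h_2(l).$$
Then $z_1$ has a limit near $1$, and $z_2/l$ has a limit near $-1$. So $z$ is a FP with only the first unit active, and both $\|z\|$ and $\|J\|$ are $\Theta(l)$.

**(d)** Let $N=2$, and take weights near
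$$W_c=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad W_v=I,\qquad h_c=(1,0),\qquad h_v=0.$$
At these weights, $\det W(l)=l(l+2)$ and $\operatorname{adj}(W(0))\,h(0)=(1,-1)$. For nearby weights, $\det W$ therefore has a simple root $l_0$ at which $W(l_0)\ne0$ and both coordinates of $\operatorname{adj}(W(l_0))\,h(l_0)$ are nonzero.

Set $l=l_0+p^{-3}$. The FP is given by $z_i^3=-(W(l)^{-1}h(l))_i$, so both $|z_i|$ are $\Theta(p)$. Hence $J=W(l)\operatorname{diag}(3z_i^2)$ has norm $\Theta(p^2)$.

**(e)** Let $\psi(t)=t$ for $t\ge-1$ and $\psi(t)=-\sqrt{-t}$ otherwise. Take $N=2$ and seek $z=(la,-l^2b^2)$ with $a,b$ near $1$. With $\varepsilon=1/l$, Eq. 1 divided by $l^2$ reads
$$\begin{pmatrix}\varepsilon a\\-b^2\end{pmatrix}=(W_v+\varepsilon W_c)\begin{pmatrix}a\\-b\end{pmatrix}+\varepsilon h_v+\varepsilon^2h_c.$$
At $\varepsilon=0$ and $W_v=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, this is the system $a-b=0$, $b^2-b=0$. Its Jacobian at the solution $(1,1)$ is invertible, so the implicit function theorem continues that solution to small $\varepsilon$ and nearby weights.

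We obtain $\|z\|=\Theta(l^2)$. Since $\psi'(z_1)=1$ and $\psi'$ is bounded, $\|J\|=\Theta(l)$. Now take $l=\sqrt p$.

**(f)** *The activation.* Put $\alpha=n/m$. Let $\beta:\mathbb R\to[0,1]$ be continuous, $4$-periodic, zero on $[0,3]$, and not identically zero. For $s\ge1$, define
$$T(s)=1+\int_1^s\bigl(r^{-\alpha}+\beta(\ln r)\bigr)\,dr,\qquad v(s)=T(s)/s.$$
We have $s^{-\alpha}\le T'(s)\le2$, and $T(s)\ge se^{-4}\int_0^4\beta$ for $s\ge e^4$. Thus $c\le v\le2$ for some $c>0$, and $|v'(s)|=|T'(s)-v(s)|/s\le2/s$.

Define $\psi(T(s))=v(s)$, and set $\psi=1$ on $(-\infty,1]$. This function is bounded, and it is $C^1$ because $v(1)=1$ and $v'(1)=0$. Its derivative is
$$\psi'(T(s))=\frac1s\left(1-\frac{v(s)}{T'(s)}\right).\tag{4}$$
In absolute value this is $O(s^{\alpha-1})$ everywhere, and $\Theta(s^{\alpha-1})$ for large $s$ with $\beta(\ln s)=0$.

*The fixed point.* Let $N=2$, $\kappa=(1,e^2)$ and $K=\operatorname{diag}\kappa$. Take $W_v$ near $K$ and $h_v$ near $0$. Seek $z_i=T(l\sigma_i)$ with $\sigma$ in the box
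$$B=\{\sigma:\ |\ln(\sigma_i/\kappa_i)|\le\tfrac12\ \text{ for }i=1,2\}.$$
With $u_i=v(l\sigma_i)$ we have $z_i=l\sigma_iu_i$, so Eq. 1 becomes
$$\sigma_i=\kappa_i+\frac{\bigl[(W(l)/l-K)\,u+h(l)/l\bigr]_i}{u_i}.$$
On $B$ we have $c\le u_i\le2$ and $|\partial u_i/\partial\sigma_i|\le2/\sigma_i$. The fraction and its $\sigma$-derivatives are therefore bounded by a constant times $\|W(l)/l-K\|+\|h(l)/l\|$, with the constant independent of $l$. For weights close enough and $l$ large, the right side is a contraction of $B$ into itself. This gives a continuous FP branch with $\|z\|=\Theta(l)$.

*The Jacobian.* The numbers $\ln(l\sigma_1)$ and $\ln(l\sigma_2)$ differ by an amount in $[1,3]$. They cannot both lie in $(3,4)+4\mathbb Z$, so $\beta$ vanishes at one of them. By Eq. 4, $\max_i|\psi'(z_i)|=\Theta(l^{\alpha-1})$. Both columns of $W(l)$ have norm $\Theta(l)$, so $\|J\|=\Theta(l^\alpha)$. Taking $l=p^m$ gives Eq. 2. $\square$
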